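# Same Law, Different Stocks – On the Limits of Index Replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the maximum mean discrepancy (MMD) to an analytically known target has been proposed for index replication: given the law of an index return and $N$ observations of $d$ stock returns, find the index weights. In this paper we determine how far this approach can scale. We prove that every market with bounded returns and joint density at most $L^d$ contains two long-only portfolios which share no stock, yet whose return laws are $e^{-cd}$-close in total variation. Consequently every estimator needs $e^{cd}$ observations, locally around every such market, even when the weights are identifiable. For equally weighted indices of $s$ stocks the corresponding barrier is $\exp\big(c\,s^{1/3}\log^{2/3}(ed/s)\big)$. Both bounds are sharp up to the constant in the exponent: we construct markets in which the semi-explicit MMD estimator attains them.

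## 1 INTRODUCTION

Maximum mean discrepancy (MMD; Gretton et al., 2012) compares probability measures through their kernel mean embeddings. It can be estimated at the rate $1/\sqrt N$, and this rate is optimal (Tolstikhin et al., 2016; Cribeiro-Ramallo et al., 2026). When one of the two embeddings is known in closed form, Chamakh and Szabó (2021) obtain tighter concentration bounds with a semi-explicit estimator.

One of their motivating applications is index replication by divergence minimization (see also Chalabi and Wuertz, 2012; Lassance, 2019). The law of the index return is given, and one searches for the portfolio whose empirical return law is closest to it. They show numerically that this recovers the weights of a three-stock index in a Gaussian market from 1500 observations.

A Gaussian law has two parameters, which is just enough for three weights summing to one. A general law has infinitely many, and a characteristic kernel sees all of them. One may therefore hope that in a rich enough market, with a suitable kernel or a tighter estimator, $d$ weights can be recovered from polynomially many observations. We show that this fails in *every* market with bounded returns and a fixed level of idiosyncratic noise.

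Our **contributions** are the following (see Table 1).

1. We prove that every such market contains two disjoint portfolios with exponentially close return laws (Theorem 1), and that most equally weighted portfolios fall into a few classes of nearly identical laws (Theorem 2). No independence, symmetry or smoothness is assumed.
2. We deduce local minimax lower bounds which apply to all estimators, and hence to all divergences and kernels (Theorem 3).
3. We construct markets in which the semi-explicit MMD estimator attains both exponents (Theorem 4).

**Table 1:** Logarithm of the sample size for recovering the index weights.

| Index weights | Necessary in every market | Sufficient in some market |
|---|---|---|
| arbitrary | $c\,d$ | $C\,d$ |
| equal on $s$ stocks | $c\,s^{1/3}\log^{2/3}(ed/s)$ | $C\,s^{1/3}\log^{2/3}(ed/s)$ |

Section 2 fixes the notations, Section 3 describes the estimators and their risk, and Section 4 states the results and relates them to earlier work. All proofs are in the supplement.

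## 2 NOTATIONS

This section defines the **notations** $[d]$, $x^\pm$, $\mathrm{TV}$, $\mathrm{MMD}_k$, $\mathcal W^d$, $\mathrm{err}$, $\mathcal E^d_s$, $H$, $\tau$, $\mathbb P_w$, $\varphi_w$, $\mathcal P_{d,L}$.

We write $[d]=\{1,\dots,d\}$ and $x^\pm=\max(\pm x,0)$. The total variation distance is $\mathrm{TV}(\mathbb P,\mathbb Q)=\sup_A|\mathbb P(A)-\mathbb Q(A)|$. For a kernel $k(x,y)=\int e^{\mathrm it(x-y)}\lambda(t)\,\mathrm dt$ on $\mathbb R$ and laws with characteristic functions $\varphi_{\mathbb P},\varphi_{\mathbb Q}$,
$$\mathrm{MMD}_k^2(\mathbb P,\mathbb Q)=\int|\varphi_{\mathbb P}(t)-\varphi_{\mathbb Q}(t)|^2\lambda(t)\,\mathrm dt.\tag{1}$$

A *portfolio* is an element of the simplex $\mathcal W^d=\{w\in[0,1]^d:\sum_jw_j=1\}$. The fraction of capital that $v$ misallocates relative to $w$ is $\mathrm{err}(v,w)=\frac12\|v-w\|_1\in[0,1]$.

The equally weighted portfolios of $s$ stocks form the set $\mathcal E^d_s=\mathcal W^d\cap\{0,1/s\}^d$. We always assume $\log^2d\le s\le d/2$, and put
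$$H=s\log(ed/s),\qquad \tau=s^{1/3}\log^{2/3}(ed/s).$$
Thus $H=\sqrt s\,\tau^{3/2}$ and $e^{2H/5}\le|\mathcal E^d_s|\le e^H$. Uniformly in this range of $s$,
$$\tau/\log d\to\infty\quad\text{and}\quad\tau/s\to0\qquad\text{as }d\to\infty.\tag{2}$$

A *market* is the law $\mathbb P$ of a return vector $r\in\mathbb R^d$. The law of $w^\top r$ is $\mathbb P_w$, and its characteristic function is $\varphi_w$. For $L\ge1$,
$$\mathcal P_{d,L}=\{\text{laws on }[-1,1]^d\text{ with a density bounded by }L^d\}.$$
This class contains every factor model $r=Y+Z$ in which $Y\in[-\frac12,\frac12]^d$ is arbitrary, and the noise terms $Z_j\in[-\frac12,\frac12]$ are independent of each other and of $Y$, with densities at most $L$.

The constants $c,C>0$ may change from line to line. They never depend on $d$, $s$, $N$ or the market.

## 3 INDEX REPLICATION ESTIMATORS

We recall the semi-explicit estimator in Section 3.1 and define the risk of general estimators in Section 3.2.

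### 3.1 Semi-Explicit MMD Estimator

One observes i.i.d. returns $r_1,\dots,r_N$ from a market $\mathbb P'$. One also knows the index law $\mathbb Q=\mathbb P'_w$ exactly, where $w$ is an unknown element of $W=\mathcal W^d$ or $W=\mathcal E^d_s$. Let $\mathbb P'_{v,N}$ be the empirical law of $v^\top r_1,\dots,v^\top r_N$. The estimator of Chamakh and Szabó (2021), based on their semi-explicit V-statistic, is
$$\hat w_k\in\operatorname*{arg\,min}_{v\in W}\mathrm{MMD}_k(\mathbb P'_{v,N},\mathbb Q).\tag{3}$$

### 3.2 Local Minimax Risk

A worst case over all markets would say nothing, since in an exchangeable market the weights are not identifiable. We therefore fix a market $\mathbb P\in\mathcal P_{d,L}$ and use a local risk.

Let $\mathcal I_N(\mathbb P,W)$ be the set of pairs $(\mathbb P',w)\in\mathcal P_{d,2L}\times W$ such that

- $\mathrm{TV}(\mathbb P',\mathbb P)\le1/N$, and
- $\mathbb P'_v\ne\mathbb P'_w$ for every portfolio $v\neq w$.

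We set
$$R_N(\mathbb P,W)=\inf_{\hat w}\ \sup_{(\mathbb P',w)\in\mathcal I_N(\mathbb P,W)}\mathbb E\,\mathrm{err}\big(\hat w(\mathbb P'_w;r_1,\dots,r_N),\,w\big).$$
Here $r_1,\dots,r_N$ are drawn from $\mathbb P'$, and $\hat w$ runs over all $\mathcal W^d$-valued estimators, which may depend on $\mathbb P$. The estimator thus knows the index law exactly, knows the market up to $1/N$, and is promised a unique solution.

## 4 RESULTS

Section 4.1 exhibits portfolios with almost the same law. Section 4.2 turns them into lower bounds, and Section 4.3 shows that these bounds are attained.

### 4.1 Portfolios with Almost the Same Law

**Theorem 1** (Disjoint twins). *For every $L\ge1$ there are $c,d_0>0$ such that the following holds for all $d\ge d_0$ and $\mathbb P\in\mathcal P_{d,L}$. There exist $w,w'\in\mathcal W^d$ with disjoint supports such that*
$$\mathrm{TV}(\mathbb P_w,\mathbb P_{w'})\le e^{-cd}.$$
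*Moreover, $w'$ is a permutation of $w$, and no weight exceeds $10/d$.*

**Remarks:**

- The proof matches a number of Fourier coefficients proportional to $d$ by the Borsuk–Ulam theorem. This theorem gives no control on where its solution lies, so the remaining coefficients must be small on a whole sphere of portfolios. We find such a sphere with the sharp Hausdorff–Young inequality.
- Boundedness of the returns is used only through $\|r\|_1\le d$.
- If $k(x,x)\le B$ on $[-1,1]$, the MMD between the two laws is at most $2\sqrt B\,e^{-cd}$.

Equally weighted portfolios form a finite set, on which the topological argument is unavailable. A different exponent appears.

**Theorem 2** (Few distinguishable laws, equal weights). *For every $L\ge1$ and $\gamma>0$ there are $c,d_0>0$ such that the following holds for all $d\ge d_0$ and $\mathbb P\in\mathcal P_{d,L}$. After discarding a fraction at most $e^{-c\tau}$ of $\mathcal E^d_s$, the rest can be partitioned into at most $e^{\gamma H}$ classes such that*
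$$\mathrm{TV}(\mathbb P_w,\mathbb P_{w'})\le e^{-c\tau}\quad\text{whenever }w,w'\text{ are in the same class.}$$

**Remarks:**

- The main step is Lemma 1. It shows that the density of a typical $s$-stock portfolio is close to a trigonometric polynomial of degree $m$, with error $e^{-cm^2/s}$ up to a factor of order $d$, however rough the joint density is.
- This explains the exponent. At precision $e^{-\tau}$ about $\sqrt{s\tau}$ coefficients are visible, each carrying about $\tau$ bits. Naming the constituents takes about $H=\sqrt{s\tau}\cdot\tau$ bits.

### 4.2 Minimax Lower Bounds

**Theorem 3** (Lower bounds in every market). *For every $L\ge1$ and $\delta\in(0,1)$ there are $c,d_0>0$ such that for all $d\ge d_0$ and $\mathbb P\in\mathcal P_{d,L}$:*

*(a) if $N\le e^{cd}$, then $R_N(\mathbb P,\mathcal W^d)\ge\frac12-\delta$;*

*(b) if $N\le e^{c\tau}$, then $R_N(\mathbb P,\mathcal E^d_s)\ge1-\frac sd-\delta$.*

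**Remarks:**

- The constant estimator $(1/d,\dots,1/d)$ has error exactly $1-s/d$ on $\mathcal E^d_s$. Below the threshold in (b), the data are therefore essentially useless.
- Part (a) is a worst case over the index. The proof of (b) bounds the average error over all but a vanishing fraction of $\mathcal E^d_s$.
- The same bounds hold if $\mathbb P$ is known exactly and one observes $N$ i.i.d. draws from $\mathbb P_w$ instead of the law itself. In the proof, Lemma 2 is then replaced by the inequality $\mathrm{TV}(\mathbb P_w^{\otimes N},\mathbb P_{w'}^{\otimes N})\le N\,\mathrm{TV}(\mathbb P_w,\mathbb P_{w'})$.
- The constants from our proofs are very small. The results describe growth in $d$ and give no useful numbers for an index of a given size.

### 4.3 Markets Attaining the Bounds

**Theorem 4** (Matching upper bounds for semi-explicit MMD). *Let $k$ be a fixed Matérn kernel of order $\nu\ge\frac12$ (for instance the Laplacian kernel), or the Gaussian kernel $e^{-d(x-y)^2}$. There are $C,d_0>0$ such that the following holds for $d\ge d_0$ and for $(W,\omega)$ equal to $(\mathcal W^d,d)$ or $(\mathcal E^d_s,\tau)$. There is a market $\mathbb P\in\mathcal P_{d,3}$ with*
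$$\mathrm{MMD}_k(\mathbb P_w,\mathbb P_{w'})\ge e^{-C\omega}\|w-w'\|_1\qquad\text{for all }w,w'\in W.\tag{4}$$
*For every $N$, every $w\in W$ and every market $\mathbb P'$ on $[-1,1]^d$ with $\mathrm{TV}(\mathbb P',\mathbb P)\le1/N$, the estimator (3) satisfies*
$$\mathbb E\,\mathrm{err}(\hat w_k,w)\le e^{C\omega}/\sqrt N.$$

**Remarks:**

- **Sample complexity.** Let $N^*(\mathbb P,W)$ be the least $N$ with $R_N(\mathbb P,W)\le1/4$. For every fixed $L\ge3$, Theorems 3 and 4 give, up to constant factors,
$$\min_{\mathbb P\in\mathcal P_{d,L}}\log N^*(\mathbb P,\mathcal W^d)\asymp d,\qquad\min_{\mathbb P\in\mathcal P_{d,L}}\log N^*(\mathbb P,\mathcal E^d_s)\asymp s^{1/3}\log^{2/3}\frac{ed}{s}.$$
- **Matching the law is easy.** In every market on $[-1,1]^d$, inequality (11) below gives $\mathbb E\,\mathrm{MMD}_k(\mathbb P'_{\hat w_k},\mathbb Q)\le Cd^{3/4}/\sqrt N$. The exponential cost lies entirely in passing from the law to the weights.
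- **The density bound is needed.** Take $W=\mathcal W^d$ and divide the noise in (9) by $d$. The market then belongs to $\mathcal P_{d,3d}$, and the product in (10) is bounded below by a constant. For Matérn kernels the same proof gives the error bound $d^C/\sqrt N$.

In the **related literature**, the closest statistical model is unlinked linear regression, where a coefficient vector is inferred from the law of a linear form. Azadkia and Balabdaoui (2024) prove asymptotic normality in fixed dimension under identifiability, and Balabdaoui et al. (2025) study when identifiability holds. For shuffled regression, Hsu et al. (2017) give lower bounds under Gaussian and uniform designs. We know of no earlier lower bound that is exponential in the dimension and holds for every design in a nonparametric class.

Results of Sudakov type (Sudakov, 1978; Bobkov, 2003) show that typical one-dimensional marginals are close, with errors polynomial in $1/d$. Klartag (2010) finds nearly radial marginals with polynomial error, and reports a topological argument of Gromov for marginals of dimension one and two. Theorem 1 concerns a single pair of marginals, and gives an exponentially small error in total variation. Regularity of most marginals was studied by Dann et al. (2016) for bounded densities, and by Rao and Yehudayoff (2022) on the discrete cube.

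Several devices in our proofs are borrowed. The parametrization by cuts is that of Hobby and Rice (1965). Deriving instability from metric entropy follows Mandache (2001). The vertex count in Lemma 1 is a sample compression argument (Littlestone and Warmuth, 1986), and the random linear forms in Section B are as in coin weighing (Erdős and Rényi, 1963).

---

# Supplementary Material

Section A proves Theorems 1–3, and Section B proves Theorem 4. The external statements we use are listed in Section C.

## A PROOFS OF THE LOWER BOUNDS

Throughout this section, $f$ is the density of $\mathbb P\in\mathcal P_{d,L}$ and $\hat f(\xi)=\int e^{\mathrm i\xi^\top x}f(x)\,\mathrm dx$.

### A.1 Proof of the Existence of Disjoint Twins

*Proof* (Theorem 1). Let $d\ge15$, and put
$$n=\lfloor d/4\rfloor\ge d/5,\qquad m=\lfloor n/2\rfloor,\qquad t_\ell=\frac{\pi\ell}{2d}.$$
Then $t_{m+1}\ge\pi/20>1/7$. Group the first $4n$ stocks into the pairs $\{j,2n+j\}$, $j\in[2n]$. Call $S\subset[4n]$ *admissible* if $|S|=n$ and $S$ contains at most one stock from each pair. There are at most $16^n$ admissible sets.

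**Step 1: a bound involving only the coordinates in $S$.** For $\xi\in\mathbb R^S$, let
$$\Psi_S(\xi)=\int_{\mathbb R^{[d]\setminus S}}\Big|\int_{\mathbb R^S}e^{\mathrm i\xi^\top y}f(y,y')\,\mathrm dy\Big|\,\mathrm dy'.$$
Then $|\hat f(x)|\le\Psi_S(x_S)$ for every $x\in\mathbb R^d$, whatever its other coordinates are.

Let $q\ge2$ and $q'=q/(q-1)$. Minkowski's integral inequality and Theorem C1 give
$$\|\Psi_S\|_q\le\big(2\pi\sqrt{e/q}\big)^{n/q}\int\|f(\cdot,y')\|_{q'}\,\mathrm dy'.$$
The last integrand vanishes outside $\{\|y'\|_1\le d\}$, a set of volume $(2d)^{d-n}/(d-n)!\le e^{2d}$. By Hölder's inequality the integral is at most $e^{2d/q}\|f\|_{q'}\le(e^2L)^{d/q}$. Hence
$$\int\Psi_S^q\le(A/\sqrt q)^n,\qquad A=2\pi\sqrt e\,(e^2L)^5.\tag{5}$$

**Step 2: magnitudes that work for all $S$.** Fix $q=(112eA)^2$, and let $d$ be so large that $n\ge2q$. Draw $v_1,\dots,v_{2n}$ independently and uniformly from $[1,2]$, and put $v_{2n+j}=v_j$. For admissible $S$, the vector $v_S$ is uniform on $[1,2]^n$. So for $\ell>m$, (5) gives
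$$\mathbb E\,\Psi_S(t_\ell v_S)^q\le\Big(\frac{A}{t_\ell\sqrt q}\Big)^n\le(16e)^{-n}\Big(\frac{m+1}{\ell}\Big)^n.$$

Let $\Sigma_S=\sum_{\ell>m}\Psi_S(t_\ell v_S)$. We have $n/q\ge2$ and $\sum_{\ell>m}((m+1)/\ell)^2\le m+2$. The triangle inequality in $L^q$ therefore yields $\mathbb E\,\Sigma_S^q\le(m+2)^q(16e)^{-n}$. Summing over $S$, we can fix $v$ such that
$$\Sigma_S\le(m+2)e^{-n/q}\qquad\text{for every admissible }S.\tag{6}$$

**Step 3: a sphere of portfolios.** Let $z=(z_0,\dots,z_n)$ be a unit vector. Cut $[0,2n]$ into consecutive intervals of lengths $2nz_0^2,\dots,2nz_n^2$, and let the function $\sigma_z$ equal $\operatorname{sign}(z_i)$ on the $i$-th of them. Put
$$u_j(z)=\int_{j-1}^j\sigma_z,\qquad j\in[2n].$$
The map $u$ is continuous and odd, with values in $[-1,1]^{2n}$. There are only $n$ cuts, so at least $n$ of the $u_j(z)$ equal $\pm1$.

Define $x(z)\in[0,2]^d$ by
$$x_j(z)=v_j\,u_j(z)^+,\qquad x_{2n+j}(z)=v_j\,u_j(z)^-\qquad(j\in[2n]),$$
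with all other coordinates zero. Then $x(z)$ agrees with $v$ on an admissible set. In particular $\|x(z)\|_1\ge n$, and by (6),
$$\sum_{\ell>m}|\hat f(t_\ell x(z))|\le(m+2)e^{-n/q}\qquad\text{for every }z.\tag{7}$$
The vector $x(-z)$ is obtained from $x(z)$ by swapping the two stocks in each pair, and the two vectors have disjoint supports.

**Step 4: matching the low frequencies.** The map $z\mapsto(\hat f(t_\ell x(z)))_{\ell\in[m]}$ is continuous, with values in $\mathbb C^m=\mathbb R^{2m}$, and $2m\le n$. By Theorem C2 it takes the same value at some $z$ and $-z$.

The variables $x(\pm z)^\top r$ have densities $p_\pm$ on $[-2d,2d]$, whose Fourier coefficients are $\hat f(-t_\ell x(\pm z))/(4d)$, $\ell\in\mathbb Z$. These coincide for $|\ell|\le m$. By (7), the Fourier series of $p_+-p_-$ converges absolutely, and
$$\|p_+-p_-\|_1\le4(m+2)e^{-n/q}.$$
Divide $x(z)$ and $x(-z)$ by their common $\ell_1$-norm to obtain $w$ and $w'$. This does not change the total variation distance, and all weights are at most $2/n\le10/d$. The claim follows with $c=1/(6q)$ for large $d$. ∎

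### A.2 Proof of the Result on Equal Weights

Let $p_w$ be the density of $\mathbb P_w$. Let $\mathcal T_m$ be the $(2m+1)$-dimensional space of real trigonometric polynomials with frequencies $\pi\ell$, $|\ell|\le m$. We write $D_m(w)$ for the distance from $p_w$ to $\mathcal T_m$ in $L^1[-1,1]$.

**Lemma 1** (Typical portfolios are almost band-limited). *There is $c_1=c_1(L)>0$ such that, for $1\le m\le s$ and $w$ uniform on $\mathcal E^d_s$,*
$$\mathbb E\,D_m(w)\le8(d+1)e^{-c_1m^2/s}.$$

*Proof.* Put $T=\pi m/s$ and $\theta=s/d\le1/2$.

**Step 1: duality.** Fix $w\in\mathcal E^d_s$. By the Hahn–Banach theorem there is a real function $g$ with $|g|\le1$, orthogonal to $\mathcal T_m$, such that $\int gp_w=D_m(w)$. Its Fejér means are bounded by $1$ and orthogonal to $\mathcal T_m$, and their integrals against $p_w$ converge to $D_m(w)$.

Write $\epsilon=sw\in\{0,1\}^d$. Rescaling a suitable Fejér mean gives a real trigonometric polynomial $g_\epsilon$, all of whose frequencies have modulus at least $T$, with
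$$|g_\epsilon|\le1,\qquad\int g_\epsilon(\epsilon^\top x)f(x)\,\mathrm dx\ge D_m(w)/2.$$
For the other $\epsilon\in\{0,1\}^d$ put $g_\epsilon=0$.

Now let $\epsilon$ have i.i.d. Bernoulli$(\theta)$ coordinates, and let $G(x)=\mathbb E_\epsilon\,g_\epsilon(\epsilon^\top x)$. The value $s$ is a mode of $\sum_j\epsilon_j$, so it has probability at least $1/(d+1)$. Therefore
$$\mathbb E\,D_m(w)\le2(d+1)\int Gf.$$

**Step 2: change of measure.** The Fejér density $\phi(y)=(1-\cos y)/(\pi y^2)$ has characteristic function $(1-|t|)^+$ and exceeds $1/7$ on $[-1,1]$. Hence $f\le(7L)^d\phi^{\otimes d}$. For an even integer $q\geq 2$ and independent copies $\epsilon^1,\dots,\epsilon^q$ of $\epsilon$, Jensen's inequality gives
$$\Big(\int Gf\Big)^q\le(7L)^d\,\mathbb E\int\prod_{i=1}^qg_{\epsilon^i}\big((\epsilon^i)^\top x\big)\,\phi^{\otimes d}(x)\,\mathrm dx.$$

Let $\xi_j=(\epsilon^1_j,\dots,\epsilon^q_j)$ for $j\in[d]$. These vectors are i.i.d. The inner integral is at most $1$. It is also a finite linear combination of terms $\prod_j(1-|\xi_j^\top t|)^+$ with $t\in\mathbb R^q$ and $\min_i|t_i|\ge T$. So it vanishes outside the event
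$$\mathcal A=\Big\{\exists\,t\in\mathbb R^q:\ \min_i|t_i|\ge T,\ \max_j|\xi_j^\top t|\le1\Big\},$$
and we obtain
$$\Big(\int Gf\Big)^q\le(7L)^d\Pr(\mathcal A).\tag{8}$$

**Step 3: probability of $\mathcal A$.** For a fixed $t$ with $\min_i|t_i|\ge T$, Theorem C3 with $a=T/2$ and $b=2$ gives
$$\Pr(|\xi_j^\top t|\le1)\le\beta:=\frac{4C_0}{T\sqrt{q\theta}}.$$
Let $q$ be the least positive even integer with $\beta\le(56eL)^{-2}$. Since $T^2\theta\le\pi^2/2$, we have $q\le C/(T^2\theta)$ with $C=C(L)$. Hence $d/q\ge c_1m^2/s$.

If $q>d/2$, the lemma holds because $D_m(w)\le1\le8e^{-d/q}$. Assume from now on that $q\le d/2$.

On $\mathcal A$, there is $\sigma\in\{\pm1\}^q$ for which the polyhedron
$$\{t\in\mathbb R^q:\ \sigma_it_i\ge T\ \ (i\in[q]),\quad-1\le\xi_j^\top t\le1\ \ (j\in[d])\}$$
is nonempty. It contains no line, so it has a vertex. This vertex is the unique solution of $q$ of the $2d+q$ constraints taken as equalities. There are at most $2^q2^{2d+q}\le8^d$ ways to choose $\sigma$ and these constraints.

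Fix one choice, and condition on the at most $q$ vectors $\xi_j$ it involves. This determines the candidate vertex $t$. The choice can occur only if $t$ is well defined, $\min_i|t_i|\ge T$, and all the remaining vectors satisfy $|\xi_j^\top t|\le1$. At least $d/2$ independent vectors remain, so the conditional probability is at most $\beta^{d/2}$.

Thus $\Pr(\mathcal A)\le8^d\beta^{d/2}\le(7eL)^{-d}$, and (8) gives $\int Gf\le e^{-d/q}$. Step 1 completes the proof. ∎

*Proof* (Theorem 2). Put
$$\kappa=(\gamma/c_1)^{1/3},\qquad m=\lceil\kappa\sqrt{s\tau}\rceil,\qquad\rho=e^{-c_1\kappa^2\tau/3}.$$
By (2), for large $d$ we have $m\le s$ and $8(d+1)\rho\le1$. Lemma 1 then gives $\mathbb E\,D_m(w)\le\rho^2$. Discard the portfolios with $D_m(w)>\rho$. By Markov's inequality they form a fraction at most $\rho$.

Each remaining $p_w$ is within $\rho$ of a polynomial in the $L^1$-ball of radius $2$ of $\mathcal T_m$. By the usual volume bound, this ball has a $\rho$-net with at most $(5/\rho)^{2m+1}$ points. Assign $w$ to a net point within $2\rho$ of $p_w$. Two portfolios assigned to the same point satisfy $\mathrm{TV}(\mathbb P_w,\mathbb P_{w'})\le2\rho$.

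The logarithm of the number of classes is at most
$$(2m+1)\Big(\log5+\frac{c_1\kappa^2\tau}{3}\Big)=\Big(\frac23+o(1)\Big)c_1\kappa^3\sqrt s\,\tau^{3/2}\le\gamma H$$
for large $d$. The claim follows with $c=c_1\kappa^2/4$. ∎

### A.3 Proof of the Minimax Lower Bounds

The estimator sees the index law exactly, so nearly equal laws are not enough. The next lemma makes them equal by perturbing the market, and also makes the weights identifiable.

**Lemma 2** (Common index law). *Let $d\ge2$ and $\rho>0$. Let $\mathcal C$ be a nonempty set of portfolios which are permutations of one another and whose laws under $\mathbb P$ are pairwise $\rho$-close in total variation. Then there are a law $\mathbb Q$ and markets $\mathbb P^w\in\mathcal P_{d,2L}$, $w\in\mathcal C$, such that $\mathrm{TV}(\mathbb P^w,\mathbb P)\le2\rho$ and $w$ is the only portfolio with law $\mathbb Q$ under $\mathbb P^w$.*

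*Proof.* Fix $w^0\in\mathcal C$ and write $p_0=p_{w^0}$. For $w\in\mathcal C$, permute the arguments of $f$ to get a density $\tilde f$ under which $w^\top r$ has density $p_0$. With the convention $0/0=0$, put
$$f^w(x)=\frac{\min(p_w,p_0)}{p_w}(w^\top x)\,f(x)+\frac{(p_0-p_w)^+}{p_0}(w^\top x)\,\tilde f(x).$$
Under $f^w$, the variable $w^\top r$ has density $\min(p_w,p_0)+(p_0-p_w)^+=p_0$. In particular $f^w$ is a probability density, and it is bounded by $2L^d$. The first summand lies below both $f$ and $f^w$ and has mass at least $1-\rho$. Hence $\mathrm{TV}(f^w,f)\le\rho$.

For $\eta\in(0,1)$, let $\mathbb P^w$ be the following mixture.

- With probability $1-\eta^d$, the return is $(1-\eta)r'$ with $r'\sim f^w$.
- With probability $\eta^d$, it is $(1-\eta)\mathbf 1+\eta y$, where $\mathbf 1=(1,\dots,1)$ and $y$ is uniform on $\{y\in[-1,1]^d:w^\top y\le0\}$.

This law lives on $[-1,1]^d$ and has density at most $2L^d(1-\eta)^{-d}+2^{1-d}$. As $\eta\to0$ it converges to $f^w$ in total variation, because dilations are continuous in $L^1$. Since $\mathcal C$ is finite, one small $\eta$ gives $\mathbb P^w\in\mathcal P_{d,2L}$ and $\mathrm{TV}(\mathbb P^w,\mathbb P)\le2\rho$ for all $w\in\mathcal C$.

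The law $\mathbb Q$ of $w^\top r$ under $\mathbb P^w$ does not depend on $w$. This holds by construction for the first component, and by permutation symmetry for the second. It is supported in $[-1,1-\eta]$.

A portfolio $v\ne w$ is linearly independent of $w$, so the open set $\{y\in(-1,1)^d:w^\top y<0<v^\top y\}$ is nonempty. Hence $v^\top r>1-\eta$ with positive probability under $\mathbb P^w$, and the law of $v^\top r$ is not $\mathbb Q$. ∎

*Proof* (Theorem 3). We apply Lemma 2 with $2N\rho\le\delta/2$. Then $(\mathbb P^w,w)\in\mathcal I_N(\mathbb P,W)$. Moreover, drawing the sample from $\mathbb P$ instead of $\mathbb P^w$ changes the expected error by at most $\delta/2$. Below, $\rho=e^{-c'd}$ or $\rho=e^{-c'\tau}$, with $c'$ from Theorem 1 or Theorem 2. The condition on $N\rho$ thus holds for $c=c'/2$ and large $d$.

**Part (a).** Apply Lemma 2 to the pair $\{w,w'\}$ of Theorem 1. Since $\mathrm{err}(w,w')=1$, every value of $\hat w(\mathbb Q;r_1,\dots,r_N)$ satisfies
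$$\mathrm{err}(\hat w,w)+\mathrm{err}(\hat w,w')\ge1.$$
Under sampling from $\mathbb P$, one of the two expected errors is therefore at least $1/2$. This proves (a).

**Part (b).** Let $\theta=s/d$. Fix $v\in\mathcal W^d$, and let $w$ be uniform on $\mathcal E^d_s$, with support $S$. Then
$$\mathrm{err}(v,w)=1-\frac1s\sum_{j\in S}\min(sv_j,1).$$
The $d$ numbers $\min(sv_j,1)$ lie in $[0,1]$ and have mean at most $\theta$. By Theorem C4,
$$\Pr\big(\mathrm{err}(v,w)\le1-\theta-\delta/4\big)\le e^{-s\,\mathrm{kl}(\theta+\delta/4\,\|\,\theta)}\le e^{-2\gamma H}$$
for some $\gamma=\gamma(\delta)>0$. The last step holds because $\mathrm{kl}(\theta+\delta/4\,\|\,\theta)/\log(e/\theta)$ is continuous and positive on $(0,1/2]$, and tends to $\delta/4$ as $\theta\to0$.

Apply Theorem 2 with this $\gamma$, and then Lemma 2 to each class. For a fixed sample, the estimator returns at most $e^{\gamma H}$ different portfolios as its input $\mathbb Q$ runs over the classes. So the fraction of $w\in\mathcal E^d_s$ which are discarded, or estimated with error at most $1-\theta-\delta/4$, is at most $e^{-c'\tau}+e^{-\gamma H}$. For large $d$ this is at most $\delta/4$.

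The average error over the retained $w$ is thus at least $1-\theta-\delta/2$, for every sample. Integrating over samples from $\mathbb P$ and then passing to $\mathbb P^w$ proves (b). ∎

## B MARKETS ATTAINING THE BOUNDS

We build a market in which prescribed linear forms of $w$ appear as phases of $\varphi_w$.

*Proof* (Theorem 4). By (2), we may take $d$ so large that $\log d\le\tau\le s$. In particular $\omega\ge\log d$, so powers of $d$ can be absorbed into $e^{C\omega}$.

**Step 1: linear forms.** We claim that there are $m\le d$ and $a_1,\dots,a_m\in[0,1]^d$ with
$$\max_{\ell\in[m]}|a_\ell^\top(w-w')|\ge e^{-C\omega}\|w-w'\|_1\qquad(w,w'\in W).$$

For $W=\mathcal W^d$, take $m=d$ and the standard basis.

For $W=\mathcal E^d_s$, take $m=\lceil\sqrt{s\tau}\rceil\le s$ and draw the $a_\ell$ independently and uniformly. If $w\ne w'$, some coordinate of $w-w'$ equals $\pm1/s$, so
$$\Pr\Big(\max_\ell|a_\ell^\top(w-w')|\le\frac{e^{-3\tau}}{2s}\Big)\le e^{-3m\tau}\le e^{-3H}.$$
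There are at most $e^{2H}$ pairs, so a suitable choice exists.

In both cases, $m^2/d\le4\omega$ and $\min(m^2\|w\|_2^2,m)\le4\omega$ for all $w\in W$.

**Step 2: the market.** Put $t_\ell=4\pi\ell$, and let $J$ be uniform on $[m]$. Given $J$, let $F$ have density $2(1+\cos(t_Jx))$ on $[-\frac14,\frac14]$. Independently of $(J,F)$, let $Z_1,\dots,Z_d$ be i.i.d. with density $\frac32(1-|z|)^2$ on $[-1,1]$. Let $\mathbb P$ be the law of
$$r=F\,\mathbf 1+\frac{a_J}{t_J}+\frac Z2.\tag{9}$$
Then $\|r\|_\infty\le\frac14+\frac1{4\pi}+\frac12<1$, and $Z/2$ has density at most $3^d$. Hence $\mathbb P\in\mathcal P_{d,3}$.

By orthogonality, $\mathbb E[e^{\mathrm it_\ell F}\mid J]$ equals $\frac12$ if $J=\ell$ and $0$ otherwise. The characteristic function of $Z_j$ is $\psi(t)=6(t-\sin t)/t^3$, which is positive. Since $w^\top\mathbf 1=1$,
$$\varphi_w(t_\ell)=\frac1{2m}\,e^{\mathrm i\,a_\ell^\top w}\prod_{j=1}^d\psi(t_\ell w_j/2),\qquad\ell\in[m].\tag{10}$$

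The function $-\log\psi$ is continuous, is $O(t^2)$ at zero, and is $O(\log|t|)$ at infinity. So $-\log\psi(t)\le C\min(t^2,|t|)$, and for $w\in W$,
$$|\varphi_w(t_\ell)|\ge\frac1{2m}e^{-C\min(m^2\|w\|_2^2,\,m)}\ge e^{-C\omega}.$$
The phases $a_\ell^\top w$ lie in $[0,1]$. Therefore
$$|\varphi_w(t_\ell)-\varphi_{w'}(t_\ell)|\ge|\varphi_w(t_\ell)|\,\big|\sin\big(a_\ell^\top(w-w')\big)\big|\ge\tfrac12|\varphi_w(t_\ell)|\,|a_\ell^\top(w-w')|.$$
Together with Step 1, this gives a constant $C_1$ with the following property. For all $w,w'\in W$, some $\ell\in[m]$ satisfies
$$|\varphi_w(t_\ell)-\varphi_{w'}(t_\ell)|\ge e^{-C_1\omega}\|w-w'\|_1.$$

**Step 3: from one frequency to MMD.** A Matérn kernel has $\lambda(t)\propto(b+t^2)^{-\nu-1/2}$ for some $b>0$. The Gaussian kernel has $\lambda(t)=(4\pi d)^{-1/2}e^{-t^2/(4d)}$. In both cases
$$\lambda(t)\ge d^{-C}e^{-t^2/d}\quad(|t|\le14d),\qquad t^2\lambda(t)\le C\sqrt d\quad(t\in\mathbb R).$$

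The function $x\mapsto xe^{\mathrm itx}$ is $(1+|t|)$-Lipschitz on $[-1,1]$, and $|(w-w')^\top r|\le\|w-w'\|_1$. So the derivative of $\varphi_w-\varphi_{w'}$ is bounded by $15d\|w-w'\|_1$ on $|t|\le14d$. It follows that
$$|\varphi_w(t)-\varphi_{w'}(t)|\ge\tfrac12e^{-C_1\omega}\|w-w'\|_1\qquad\text{for }|t-t_\ell|\le\frac{e^{-C_1\omega}}{30d}.$$
On this interval $|t|\le14m$, so $\lambda(t)\ge e^{-C\omega}$. Restricting the integral in (1) to it proves (4).

**Step 4: estimation error.** Consider two laws on $[-1,1]$ whose distribution functions differ by the function $h$. Their characteristic functions differ by $-\mathrm it\hat h(t)$. By (1), the bound on $t^2\lambda(t)$ and Plancherel's identity, their MMD is at most $Cd^{1/4}\|h\|_\infty$.

Let $\zeta$ be the supremum, over half-spaces of $\mathbb R^d$, of the difference between the empirical probability and the $\mathbb P'$-probability, in absolute value. By the triangle inequality and the definition (3),
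$$\mathrm{MMD}_k(\mathbb P'_{\hat w_k},\mathbb P'_w)\le\mathrm{MMD}_k(\mathbb P'_{\hat w_k},\mathbb P'_{\hat w_k,N})+\mathrm{MMD}_k(\mathbb P'_{w,N},\mathbb P'_w)\le Cd^{1/4}\zeta.\tag{11}$$
Replacing $\mathbb P'$ by $\mathbb P$ on the left changes that side by at most $Cd^{1/4}/N$. Theorem C5 gives $\mathbb E\,\zeta\le C\sqrt{d/N}$. Combining these bounds with (4) yields $\mathbb E\|\hat w_k-w\|_1\le e^{C\omega}/\sqrt N$. ∎

## C EXTERNAL STATEMENTS

**Theorem C1** (Sharp Hausdorff–Young inequality; Beckner, 1975). *Let $q\ge2$, $q'=q/(q-1)$ and $g\in L^1\cap L^{q'}(\mathbb R^n)$. Then $\hat g(\xi)=\int e^{\mathrm i\xi^\top y}g(y)\,\mathrm dy$ satisfies*
$$\|\hat g\|_q\le(2\pi)^{n/q}\big(q'^{1/q'}/q^{1/q}\big)^{n/2}\|g\|_{q'}\le\big(2\pi\sqrt{e/q}\big)^{n/q}\|g\|_{q'}.$$
The second inequality follows from $(1+\frac1{q-1})^{q-1}\le e$.

**Theorem C2** (Borsuk–Ulam; Matoušek, 2003). *Every continuous map from the unit sphere of $\mathbb R^{n+1}$ to $\mathbb R^n$ takes the same value at some pair of antipodal points.*

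**Theorem C3** (Kolmogorov–Rogozin inequality; Rogozin, 1961). *Let $Q(Y;a)=\sup_x\Pr(x\le Y\le x+a)$. There is an absolute constant $C_0$ such that, for independent real variables $Y_i$ and $0<a\le b$,*
$$Q\Big(\sum_iY_i;b\Big)\le\frac{C_0\,b}{a}\Big(\sum_i\big(1-Q(Y_i;a)\big)\Big)^{-1/2}.$$

**Theorem C4** (Sampling without replacement; Hoeffding, 1963, Theorems 1 and 4). *Draw $s$ elements without replacement from a population in $[0,1]$ with mean at most $\theta>0$. For $\theta<x<1$, their average is at least $x$ with probability at most $e^{-s\,\mathrm{kl}(x\|\theta)}$, where*
$$\mathrm{kl}(x\|\theta)=x\log\frac x\theta+(1-x)\log\frac{1-x}{1-\theta}.$$

**Theorem C5** (Uniform deviation over half-spaces; Vershynin, 2018, Theorem 8.3.23). *For $N$ i.i.d. points in $\mathbb R^d$, the expected supremum over half-spaces of the absolute difference between empirical and true probability is at most $C\sqrt{d/N}$, where $C$ is an absolute constant.*
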